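# Factoring Interpretable DNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean classifier is $k$-AXp-interpretable if every decision it takes can be justified by the values of at most $k$ features. Equivalently, the classifier and its complement are both $k$-DNFs. Cooper, Bousdira and Carbonnel proved that such a classifier has a $k$-DNF with at most $k^k$ terms, and that a single DNF cannot do better. We improve this theorem in two ways. First, if a conjunction of $k$-DNFs is allowed, then $4^k k\ln k$ terms in total suffice for every $k\ge2$. The base $4$ is optimal for formulas of any shape. Second, the exact bound $k^k$ does not require the complement to be a $k$-DNF: it holds whenever no negative decision has $k+1$ pairwise disjoint contrastive explanations. Under the still weaker assumption that all contrastive explanations of positive decisions have size at most $k$, the maximum number of prime implicants of size at most $k$ is $(\sqrt e+o(1))k^k$.

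## 1 Introduction

A person who is accountable for a classifier needs to understand its individual decisions, and also needs a description of the whole model that is small enough to store and check. Formal explainability addresses the first need with abductive explanations, which are minimal sets of features that force a decision [17, 10], and contrastive explanations, which are minimal sets of features whose modification reverses it [9]. Cooper, Bousdira and Carbonnel [3] linked the two needs. They call a classifier $k$-AXp-interpretable if every decision has an abductive explanation of size at most $k$. Their main theorem states that such a classifier is a $k$-DNF with at most $k^k$ terms, whatever the number of features.

The quantity $k^k$ goes back to a branching argument of Erdős and Lovász for intersecting families [4], which Tuza [19] put in weighted form. Recent work has sharpened the bound for uniform intersecting families [22, 5] and for the product of the sizes of two uniform cross-intersecting families [12]. These results cannot lower the bound of [3], which is attained by a conjunction of $k$ clauses of size $k$ on disjoint variables.

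In complexity theory, $k$-AXp-interpretable classifiers are the functions of certificate complexity at most $k$. They depend on at most $4^k/2$ features [21], and the construction of Gopalan et al. [7] gives them formulas of depth $O(k\log n)$ on $n$ features. A $k$-DNF can also be approximated to any constant error under the uniform distribution using $2^{O(k)}$ terms [13]. For exact representation, we know of no earlier general bound on formula size better than $k^{O(k)}$.

Since the theorem of [3] is sharp as stated, an improvement must either use a richer representation or assume less about the classifier. We do both, in each case by studying the contrastive explanations of a random instance. Section 2 fixes notation. In Section 3, we show that one additional conjunction reduces the number of terms from $k^k$ to $4^k k\ln k$, and that this is optimal up to a factor polynomial in $k$. In Section 4, we show that if all contrastive explanations of positive decisions have size at most $c$, then there are at most $(c^2+c+2)^{k/2}$ prime implicants of size at most $k$. For even $k$ there can be $(c^2+c)^{k/2}$. Finally, in Section 5, we deduce the sharp bound $b^k$ when no negative decision has more than $b$ pairwise disjoint contrastive explanations. The case $b=k$ contains the theorem of [3], and also covers classifiers whose negative decisions require abductive explanations of size $\Omega(k^2)$.

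## 2 Preliminaries

A *classifier* is a function $\kappa:\{0,1\}^n\to\{0,1\}$, and $\overline\kappa$ is its complement. An instance $v$ is *positive* if $\kappa(v)=1$ and *negative* otherwise. For a set $S$ of features, $v^S$ is obtained from $v$ by flipping the features in $S$.

**Definition 1.** A set $A$ of features is a *weak abductive explanation* (wAXp) of $v$ if every instance that agrees with $v$ on $A$ has class $\kappa(v)$. An *abductive explanation* (AXp) is an inclusion-minimal wAXp. A *contrastive explanation* (CXp) of $v$ is an inclusion-minimal set $C$ such that $\kappa(v^C)\ne\kappa(v)$.

It follows that a set is a wAXp of $v$ if and only if it meets every CXp of $v$ [9].

A *term* is a consistent conjunction of literals, which we also treat as a set. A *$k$-DNF* is a disjunction of terms of size at most $k$. It is *unate* if no variable occurs with both signs. An *implicant* of $\kappa$ is a term satisfied only by positive instances, and it is *prime* if no proper subset is an implicant. We write $\mathrm{PI}(\kappa)$ for the set of prime implicants and put
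$$W_\lambda(\kappa)=\sum_{P\in \mathrm{PI}(\kappa)}\lambda^{-|P|}\qquad(\lambda\ge1).$$
If $W_\lambda(\kappa)\le1$, then $\kappa$ has at most $\lambda^k$ prime implicants of size at most $k$. If $\kappa$ is expressible as a $k$-DNF, then it is the disjunction of these prime implicants.

**Definition 2.** For $j\in\{0,1\}$, we define four parameters as maxima over the instances $v$ of class $j$, an empty maximum being $0$:

- $a_j(\kappa)$ is the maximum size of a smallest AXp of $v$;
- $b_j(\kappa)$ is the maximum number of pairwise disjoint CXps of $v$;
- $s_j(\kappa)$ is the maximum number of CXps of $v$ of size one;
- $c_j(\kappa)$ is the maximum size of a CXp of $v$.

The classifier is *$k$-AXp-interpretable* if $a_0(\kappa)\le k$ and $a_1(\kappa)\le k$.

The first three parameters are the one-sided versions of certificate complexity, block sensitivity and sensitivity. Note that $a_1(\kappa)\le k$ if and only if $\kappa$ is a $k$-DNF, and $a_0(\kappa)\le k$ if and only if $\overline\kappa$ is a $k$-DNF. The next lemma goes back to Nisan [14].

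**Lemma 1.** *If $C$ is a CXp of $v$, then $\{i\}$ is a CXp of $v^C$ for every $i\in C$. Moreover,*
$$c_{1-j}(\kappa)\le s_j(\kappa)\le b_j(\kappa)\le a_j(\kappa)\qquad(j=0,1).$$

*Proof.* By minimality, $\kappa(v^{C\setminus\{i\}})=\kappa(v)\ne\kappa(v^C)$. This proves the first statement and the first inequality. The second inequality holds because distinct singletons are disjoint, and the third because an AXp meets every CXp. ∎

For a term $Q$, we denote by $\kappa[Q]$ the classifier on the remaining features obtained by making the literals of $Q$ true. The CXps of an instance of $\kappa[Q]$ are exactly those CXps of the corresponding instance of $\kappa$ that avoid the features of $Q$. Hence $b_j$ and $c_j$ cannot increase under restriction.

## 3 Short explanations imply small formulas

In this section, we show that every $k$-AXp-interpretable classifier is a conjunction of $k$-DNFs with $4^{k+O(\log k)}$ terms in total. Simply choosing the smaller of the DNFs for $\kappa$ and $\overline\kappa$ does not give a bound of this order.

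**Example 1.** Let $T_m=\bigwedge_{i=1}^m\bigvee_{j=1}^m x_{i,j}$. This monotone classifier is $m$-AXp-interpretable and has $m^m$ prime implicants, so each of its DNFs has at least $m^m$ terms [3]. With a new variable $y$, the classifier $y\oplus T_{k-1}$ is $k$-AXp-interpretable. Both it and its complement have $T_{k-1}$ as a restriction, so both need at least $(k-1)^{k-1}$ terms.

We associate with each negative instance $v$ the unate DNF
$$M_v(x)=\bigvee_{C\text{ a CXp of }v}\ \bigwedge_{i\in C}(x_i\ne v_i),$$
and write $|M_v|$ for its number of terms. This is the monotone closure of $\kappa$ with respect to $v$ from Bshouty's monotone theory [2]. The following lemma, and the idea of writing a function as a conjunction of such closures, come from that theory.

**Lemma 2.** *Let $v$ be negative. Then $M_v(x)=0$ if and only if $x$ and $v$ satisfy a common implicant of $\overline\kappa$.*

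*Proof.* Let $\Delta$ be the set of features on which $x$ and $v$ differ. We have $M_v(x)=0$ if and only if $\Delta$ contains no CXp of $v$, that is, if and only if $v^S$ is negative for all $S\subseteq\Delta$. This says that the literals true in both $x$ and $v$ form an implicant of $\overline\kappa$. ∎

An individual formula $M_v$ can be large: for $T_k$ and the all-zero instance it has $k^k$ terms. On average, however, it is much smaller. The double counting that shows this is related to arguments of Kenyon and Kutin on sensitive blocks [11] and to the counting of minimal fragments by Park and Pham [15].

**Lemma 3.** *Let $s=s_1(\kappa)$. Every $M_v$ is an $s$-DNF, and*
$$\sum_{v\text{ negative}}|M_v|\le 2^n(2^s-1).$$

*Proof.* The first statement is the inequality $c_0(\kappa)\le s_1(\kappa)$. The sum counts pairs $(v,C)$ in which $v$ is negative and $C$ is a CXp of $v$. The map $(v,C)\mapsto(v^C,C)$ is injective. The instance $v^C$ is positive and, by Lemma 1, $C$ is a non-empty set of features each of which is a CXp of $v^C$ by itself. A positive instance has at most $s$ such features, so it occurs in at most $2^s-1$ image pairs. ∎

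We can therefore choose the instances $v$ at random, much as random supersets are chosen in the disjointness protocol of Håstad and Wigderson [8]. The resulting formula is always exact, and only its size depends on the random choices.

**Proposition 1.** *Let $\kappa$ be non-constant, let $s=s_1(\kappa)$, and suppose that $\overline\kappa$ has a $k$-DNF with $N$ terms. Then $\kappa$ is a conjunction of unate $s$-DNFs whose total number of terms is at most*
$$(2^k\ln N+1)(2^s-1)+k.$$

*Proof.* Let $D$ be the given DNF for $\overline\kappa$. Put $r=\lceil 2^k\ln N\rceil$ and draw $v_1,\dots,v_r$ independently and uniformly from $\{0,1\}^n$. Call a term of $D$ *missed* if no $v_j$ satisfies it, and define
$$\Phi=\bigwedge_{j:\ \kappa(v_j)=0}M_{v_j}\ \wedge\bigwedge_{t\text{ missed}}\ \bigvee_{l\in t}\overline l .$$
Since $\kappa$ is non-constant, $s\ge1$, so each conjunct is a unate $s$-DNF. A missed term contributes at most $k$ terms, each consisting of one literal.

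We first check that $\Phi$ expresses $\kappa$. A positive instance satisfies no implicant of $\overline\kappa$. It thus satisfies the conjuncts of the first kind, by Lemma 2, and also those of the second kind. A negative instance $x$ satisfies some term $t$ of $D$. If $t$ is missed, then $x$ falsifies the corresponding conjunct. Otherwise some $v_j$ satisfies $t$. This $v_j$ is negative, and $M_{v_j}(x)=0$ by Lemma 2.

By Lemma 3, the expected number of terms in conjuncts of the first kind is at most $r(2^s-1)$. Each term of $D$ is missed with probability at most $(1-2^{-k})^r\le e^{-r/2^k}\le1/N$. Conjuncts of the second kind therefore contribute at most $k$ terms in expectation. Some outcome has at most $r(2^s-1)+k$ terms in all. ∎

**Theorem 1.** *For $k\ge2$, every $k$-AXp-interpretable classifier is expressible as a conjunction of unate $k$-DNFs with at most $4^k k\ln k$ terms in total.*

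*Proof.* A constant classifier is an empty conjunction or an empty DNF, so let $\kappa$ be non-constant. Lemma 1 gives $s_1(\kappa)\le k$. The complement $\overline\kappa$ is also $k$-AXp-interpretable, so it has a $k$-DNF with at most $k^k$ terms by [3, Theorem 1]. (This also follows from Theorem 3 below, whose proof does not use the present section.) Proposition 1 bounds the total number of terms by
$$(2^kk\ln k+1)(2^k-1)+k=4^kk\ln k-2^k(k\ln k-1)+(k-1).$$
For $k\ge2$ we have $k\ln k-1\ge1/4$ and $2^{k-2}\ge k-1$, which completes the proof. ∎

The new bound is below $k^k$ for every $k\ge6$. For $k=10$ it is less than $2.5\cdot10^7$, compared with $10^{10}$. Wegener's monotone address function [20] shows that it is optimal up to a factor $O(k^{3/2}\log k)$.

**Proposition 2.** *For each $k\ge2$ there is a $k$-AXp-interpretable classifier that depends on at least $\binom{2k-2}{k-1}\ge 4^k/(8\sqrt k)$ features, and for which every conjunction of DNFs expressing it has at least $\binom{2k-2}{k-1}$ terms.*

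*Proof.* Take $2k-2$ address variables, and one further variable $z_S$ for each set $S$ of $k-1$ address variables. Given an instance, let $S$ be its set of true address variables. The class is $1$ if $|S|\ge k$, it is $0$ if $|S|\le k-2$, and it is $z_S$ if $|S|=k-1$.

In the first two cases, $k$ true or $k$ false address variables form a wAXp. In the third case, a wAXp consists of $z_S$ together with the $k-1$ true address variables if $z_S=1$, or with the $k-1$ false ones if $z_S=0$. The classifier is thus $k$-AXp-interpretable, and it depends on every $z_S$.

Now fix a conjunction of DNFs expressing it, and a set $S$ of size $k-1$. The instance with address $S$ and all $z$-variables false falsifies one of the DNFs. Flipping $z_S$ makes some term of that DNF true. This term contains $z_S$ positively and contains no other $z$-variable positively. Different sets $S$ therefore give different terms. ∎

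These two results also determine the worst-case complexity of unrestricted formulas, built from literals with binary conjunctions and disjunctions.

**Corollary 1.** *Over all $k$-AXp-interpretable classifiers, the largest minimum number of literal occurrences in a formula is $4^{k\pm O(\log k)}$, and the largest minimum formula depth is $2k\pm O(\log k)$.*

*Proof.* The formula of Theorem 1 has $L\le4^kk^2\ln k$ literal occurrences. By Kraft's inequality, a conjunction or disjunction of formulas of depths $d_1,\dots,d_m$ can be bracketed to have depth at most $\lceil\log_2\sum_i2^{d_i}\rceil$. Doing this at each of the three levels gives depth at most $\log_2L+3$. For the lower bounds, a formula for the classifier of Proposition 2 must mention at least $4^k/(8\sqrt k)$ variables, and a formula of depth $d$ mentions at most $2^d$. ∎

## 4 Short contrastive explanations imply few terms

We now return to a single DNF and ask what makes its number of terms bounded. The proof in [3] uses the assumption $a_0(\kappa)\le k$. In this section, we obtain almost the same bound from $c_1(\kappa)$, the smallest parameter in the chain $c_1\le s_0\le b_0\le a_0$.

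It matters that $c_1$ bounds the size of *all* CXps of positive decisions. Every decision of $x_0\wedge(x_1\vee\dots\vee x_n)$ has some CXp of size at most $2$, yet this 2-DNF needs $n$ terms.

We count prime implicants one instance at a time and then average. This requires three lemmas.

**Lemma 4.** *If $\kappa\not\equiv1$ and $\kappa[l]\equiv1$ for a literal $l$, then $\kappa[\overline l]\not\equiv1$ and $c_1(\kappa[\overline l])\le c_1(\kappa)-1$.*

*Proof.* The first statement is immediate. Since $\kappa$ is non-constant, $c_1(\kappa)\ge1$, which settles the case $\kappa[\overline l]\equiv0$. Otherwise, let $C$ be a CXp of a positive instance $u$ of $\kappa[\overline l]$. Let $i$ be the feature of $l$, and let $v$ be the extension of $u$ that satisfies $l$. Then $v^S$ is negative if and only if $i\in S$ and $u^{S\setminus\{i\}}$ is negative for $\kappa[\overline l]$. Hence $C\cup\{i\}$ is a CXp of the positive instance $v$. ∎

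For $\kappa\not\equiv1$, let $d_\kappa(v)$ be the Hamming distance from $v$ to a nearest negative instance. This distance never exceeds $c_1(\kappa)$, and the next lemma shows that its average is at most half as large. The induction resembles that of Simon's lemma on subgraphs of the cube [18]. We write $X_c$ for the sum of $c$ independent uniform bits.

**Lemma 5.** *Let $\kappa\not\equiv1$, let $c\ge c_1(\kappa)$ be an integer, and let $v$ be a uniformly random instance. For every non-decreasing function $\varphi$ on the non-negative integers,*
$$\mathbb E\,\varphi(d_\kappa(v))\le\mathbb E\,\varphi(X_c).$$

*Proof.* We use induction on $n$. If $n=0$, the distance is $0$. For $n\ge1$, write $v=(u,v_n)$ and let $\kappa_0,\kappa_1$ be the restrictions to $x_n=0$ and $x_n=1$.

Case 1: neither restriction is identically $1$. Then $d_\kappa(v)\le d_{\kappa_{v_n}}(u)$, and we apply the induction hypothesis for each value of $v_n$.

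Case 2: one restriction, say $\kappa_1$, is identically $1$. Then $d_\kappa(v)=v_n+d_{\kappa_0}(u)$, and $c_1(\kappa_0)\le c-1$ by Lemma 4. Put $\psi(t)=(\varphi(t)+\varphi(t+1))/2$. The induction hypothesis gives
$$\mathbb E\,\varphi(d_\kappa(v))=\mathbb E\,\psi(d_{\kappa_0}(u))\le\mathbb E\,\psi(X_{c-1})=\mathbb E\,\varphi(X_c).\qquad∎$$

The third lemma refines the branching argument of [4, 19]. A *transversal* of a set family $\mathcal H$ is a set that meets all its members. If $A$ is a minimal transversal and $i\in A$, then some $S\in\mathcal H$ satisfies $S\cap A=\{i\}$. Let $m(A,i)$ be the least size of such an $S$.

**Lemma 6.** *For every family $\mathcal H$ of non-empty subsets of a finite set,*
$$\sum_{A}\ \prod_{i\in A}\frac1{m(A,i)}\le1,$$
*where $A$ ranges over the minimal transversals of $\mathcal H$.*

*Proof.* Consider the following random process on a set $T$. While $T$ is not a transversal, take a smallest member of $\mathcal H$ disjoint from $T$, breaking ties by a fixed rule, and add a uniformly random element of it to $T$.

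Fix a minimal transversal $A$. We claim that the process started at $T\subseteq A$ ends at $A$ with probability at least $\prod_{i\in A\setminus T}1/m(A,i)$. This is clear for $T=A$. If $T\subsetneq A$, then $T$ is not a transversal, and the member $S$ selected by the process contains some $i\in A\setminus T$. The member that defines $m(A,i)$ is also disjoint from $T$, so $|S|\le m(A,i)$. The process therefore moves to $T\cup\{i\}$ with probability at least $1/m(A,i)$, and the claim follows by induction on $|A\setminus T|$.

Now start at $T=\emptyset$ and sum the probabilities of the different outcomes. ∎

The weight of $A$ in Lemma 6 does not depend on the order in which the process finds its elements. This is what allows us to average over instances, since that order varies with the instance.

**Theorem 2.** *Let $c\ge1$ be an integer and $\lambda=\sqrt{c^2+c+2}$. If every CXp of every positive instance of $\kappa$ has size at most $c$, then*
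$$W_\lambda(\kappa)\le 2^{-n}|\kappa^{-1}(1)|.$$
*In particular, for every $k$, the classifier $\kappa$ has at most $(c^2+c+2)^{k/2}\le(c+1)^k$ prime implicants of size at most $k$.*

*Proof.* The statement is immediate for constant classifiers, so let $\kappa$ be non-constant. For $P\in\mathrm{PI}(\kappa)$ and $l\in P$, let $P_l$ be obtained from $P$ by negating $l$. Since $P$ is prime, $\kappa[P\setminus\{l\}]$ is not identically $1$, but it becomes so when $l$ is made true. Lemma 4 yields
$$\kappa[P_l]\not\equiv1\quad\text{and}\quad c_1(\kappa[P_l])\le c-1.\tag{1}$$
For an instance $v$, let $d_{P,l}(v)$ be the value of $d_{\kappa[P_l]}$ on the part of $v$ outside the features of $P$.

Fix a positive instance $v$ and let $\mathcal H=\{S:\kappa(v^S)=0\}$. The minimal transversals of $\mathcal H$ are the AXps of $v$, that is, the feature sets of the prime implicants satisfied by $v$. Let $P$ be such a prime implicant, $A$ its feature set, and $i$ the feature of a literal $l\in P$. Then $S\cap A=\{i\}$ holds exactly when $v^S$ satisfies $P_l$. Hence $m(A,i)=1+d_{P,l}(v)$, and Lemma 6 gives
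$$\sum_{P\in\mathrm{PI}(\kappa):\ v\models P}\ \prod_{l\in P}\frac1{1+d_{P,l}(v)}\le\kappa(v).$$
This also holds for negative $v$, where the sum is empty. A uniformly random $v$ satisfies $P$ with probability $2^{-|P|}$, so averaging gives
$$\sum_{P\in\mathrm{PI}(\kappa)}\mathbb E\left[\prod_{l\in P}\frac1{2+2d_{P,l}(v)}\ \middle|\ v\models P\right]\le2^{-n}|\kappa^{-1}(1)|.\tag{2}$$

Conditionally on $v\models P$, the features outside $P$ are uniform. By (1) and Lemma 5,
$$\mathbb E\big[\ln(2+2d_{P,l}(v))\mid v\models P\big]\le\mathbb E\ln(2+2X_{c-1}).$$
Write $2+2X_{c-1}=c+1+Y$, where $Y$ is a sum of $c-1$ independent uniform signs. The variable $Y$ is symmetric, $|Y|\le c-1$ and $\mathbb EY^2=c-1$. By concavity of the logarithm,
$$\mathbb E\ln(c+1+Y)=\tfrac12\,\mathbb E\ln\big((c+1)^2-Y^2\big)\le\tfrac12\ln\big((c+1)^2-(c-1)\big)=\ln\lambda.$$
Finally, Jensen's inequality shows that the summand of $P$ in (2) is at least
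$$\exp\Big(-\sum_{l\in P}\mathbb E\big[\ln(2+2d_{P,l}(v))\mid v\models P\big]\Big)\ge\lambda^{-|P|}.$$
Summing over $P$ proves the theorem. ∎

The weighted inequality is an equality for parity functions, where $c=1$ and $\lambda=2$. The following construction nearly attains the counting bound for large $c$.

**Example 2.** The not-all-equal function on $c+1$ variables has $c^2+c$ prime implicants, namely the terms $x_i\wedge\overline{x_j}$ with $i\ne j$. A positive instance has two CXps: its set of true variables and its set of false variables. Both have size at most $c$.

Take the conjunction of $\lfloor k/2\rfloor$ copies of this function on disjoint variables, together with one clause on $c$ further variables if $k$ is odd. Each CXp of a positive instance is a CXp for one conjunct, so $c_1\le c$. A prime implicant consists of one prime implicant from each conjunct. There are thus $(c^2+c)^{\lfloor k/2\rfloor}c^{\,k\bmod2}$ prime implicants, all of size $k$.

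**Corollary 2.** *Among $k$-DNF classifiers with $c_1(\kappa)\le k$, the maximum number of prime implicants of size at most $k$ is $(\sqrt e+o(1))k^k$.*

*Proof.* By Example 2 and Theorem 2, the maximum lies between $k^k(1+1/k)^{\lfloor k/2\rfloor}$ and $k^k(1+1/k+2/k^2)^{k/2}$. ∎

Theorem 2 also extends the representation of Section 3 to classifiers for which only one class is assumed to have short AXps.

**Corollary 3.** *Let $k,s\ge1$. If $\overline\kappa$ is a $k$-DNF and $s_1(\kappa)\le s$, then $\kappa$ is a conjunction of unate $s$-DNFs with $O(2^{k+s}k\log(s+1))$ terms in total.*

*Proof.* We may assume that $\kappa$ is non-constant. Lemma 1 gives $c_1(\overline\kappa)=c_0(\kappa)\le s$. By Theorem 2, we can apply Proposition 1 with $N\le(s+1)^k$. ∎

## 5 Disjoint contrastive explanations and the exact bound

By Corollary 2, the assumption $c_1(\kappa)\le k$ allows slightly more than $k^k$ short prime implicants. In this section, we show that the assumption $b_0(\kappa)\le k$ restores the exact bound. Either Theorem 2 is already strong enough, or a largest CXp provides a short clause on which to branch as in [3].

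**Theorem 3.** *Let $b\ge1$ be an integer. If no negative instance of $\kappa$ has more than $b$ pairwise disjoint CXps, then $W_b(\kappa)\le1$. In particular, for every $k$, the classifier $\kappa$ has at most $b^k$ prime implicants of size at most $k$. If $\kappa$ is expressible as a $k$-DNF, then it has one with at most $b^k$ terms.*

*Proof.* We use induction on the number of features. A constant classifier has $W_b(\kappa)\in\{0,1\}$, so let $\kappa$ be non-constant and put $c=c_1(\kappa)$. By Lemma 1, $1\le c\le b$.

Case 1: $c<b$. Then $\lambda=\sqrt{c^2+c+2}\le c+1\le b$, and Theorem 2 gives $W_b(\kappa)\le W_\lambda(\kappa)\le1$.

Case 2: $c=b$. Choose a positive instance $v$ with a CXp $C$ of size $b$, and let $z=v^C$. By Lemma 1, the $b$ singletons contained in $C$ are CXps of the negative instance $z$. A CXp of $z$ disjoint from $C$ would give $b+1$ pairwise disjoint CXps. Hence $C$ meets every CXp of $z$, so $C$ is a wAXp of $z$.

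Let $l_1,\dots,l_b$ be the literals on the features of $C$ that are true in $v$. We have shown that $\overline{l_1}\wedge\dots\wedge\overline{l_b}$ is an implicant of $\overline\kappa$. Every prime implicant of $\kappa$ is inconsistent with it, and so contains some $l_i$. The map $P\mapsto P\setminus\{l_i\}$ sends the prime implicants of $\kappa$ containing $l_i$ injectively to prime implicants of $\kappa[l_i]$. Since $b_0(\kappa[l_i])\le b$, the induction hypothesis gives
$$W_b(\kappa)\le\frac1b\sum_{i=1}^bW_b(\kappa[l_i])\le1.\qquad∎$$

The bound is attained for all $b$ and $k$: a conjunction of $k$ positive clauses of size $b$ on disjoint variables has $b_0=b$ and needs $b^k$ terms. Since $b_0\le a_0$, Theorem 3 contains the theorem of [3]. The next example, modelled on the separation of Gilmer, Saks and Srinivasan [6], shows that its assumption is much weaker.

**Example 3.** For large $k$, there is a subspace $G$ of $\mathbb F_2^k$ such that all non-zero vectors of $G$ and of $G^\perp$ have weight greater than $k/10$. To see this, take a uniformly random subspace of dimension $\lfloor k/2\rfloor$. A fixed non-zero vector lies in $G\cup G^\perp$ with probability at most $2\cdot2^{-\lfloor k/2\rfloor}$, and at most $2^{0.47k}$ vectors have weight at most $k/10$.

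Take $q=\lfloor k/20\rfloor$ disjoint blocks of $k$ features. Let $\kappa$ be positive when the assignment to some block belongs to $G$. This is a $k$-DNF.

Each CXp of a negative instance lies in one block. The union of two disjoint CXps in the same block is the support of a non-zero vector of $G$, so their sizes sum to more than $k/10$. Averaging over pairs, $r\ge2$ pairwise disjoint CXps in one block have total size greater than $rk/20$, which forces $r<20$. Thus $b_0(\kappa)\le20q\le k$.

On the other hand, the condition on $G^\perp$ implies that every assignment to at most $k/10$ features of a block extends to a vector of $G$. An AXp of a negative instance must therefore contain more than $k/10$ features from every block, and $a_0(\kappa)=\Omega(k^2)$. Theorem 3 applies with $b=k$, whereas branching on the terms of $\overline\kappa$ yields only the bound $a_0(\kappa)^k=k^{(2-o(1))k}$.

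The assumption of Theorem 3 also implies that the prime implicants contain no sunflower with $b+1$ petals, since a negative instance satisfying the core would have $b+1$ disjoint CXps. This property alone cannot give the bound $b^k$: there are families of $k$-sets with no three-petal sunflower that are exponentially larger than $2^k$ [1].

## 6 Conclusion and future work

The $k^k$ terms that an interpretable classifier may need are a cost of using a single DNF. With one more conjunction, $4^k k\ln k$ terms suffice, and in the worst case no formula saves more than a further factor polynomial in $k$. For a single DNF, the exact bound $k^k$ holds when block sensitivity replaces certificate complexity on the negative class. When only the size of contrastive explanations of positive decisions is bounded by $k$, the maximum number of short prime implicants grows by a factor tending to $\sqrt e$.

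Several questions remain open. A factor of order $k^{3/2}\log k$ separates Theorem 1 from Proposition 2. Example 2 shows that Theorem 2 is nearly tight as a count of prime implicants, but we do not know whether the factor $\sqrt e$ is needed for the size of a smallest DNF. We also do not know whether every $k$-DNF with $s_0(\kappa)\le k$ can be written with at most $k^k$ terms. Finally, our results concern the existence of representations. It remains to be tested whether conjunctions of the formulas $M_v$ can be learned from data with an accuracy comparable to that of decision trees or of the nested $k$-DNFs of [3].
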